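# Mixing Times for Hierarchical Scale Mixture Models of Spatial Extremes: The Cost of the Nugget and How to Remove It

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a nugget to a heavy-tailed scale mixture makes each MCMC iteration for censored spatial extremes cheap, and leaves the tail dependence coefficients unchanged. However, the number of iterations required does not appear to have been studied. We determine its rate of growth for the hierarchical model of Zhang, Shaby and Wadsworth. Suppose there are $D$ separated locations and $T$ replicates, and that the generalized Pareto shape is nonnegative. We show that standard samplers that update the parameters given the latent process need at least $DT^{\kappa}$ iterations, up to subpolynomial factors, where $\kappa=\max\{1,(3\delta-1)/(1-\delta)\}$ and $\delta$ is the dependence parameter. For fixed $D$, the exact Gibbs sampler attains this exponent. The exponent is thus one under asymptotic independence, and exceeds one precisely under asymptotic dependence. We also find the exponent for negative shapes and for every power transformation of the latent process. Lastly, we show that the slowdown can be removed without changing the model. If the latent variables are stored on the scale of the data and drawn exactly, the mixing time is bounded in $T$.

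## 1 Introduction

Bayesian inference for spatial extremes at many locations relies on latent variables. In this paper, we quantify the cost of one such construction in Markov chain iterations, and give a reparametrization that avoids it.

The scale mixture of Huser and Wadsworth (2019) covers both asymptotic dependence and asymptotic independence, but its censored likelihood involves high-dimensional Gaussian distribution functions. Zhang et al. (2022) removed these by adding a Gaussian nugget and imputing the smooth process within a Gibbs sampler. They proved that the nugget preserves the tail dependence coefficients $\chi$ and $\eta$ when the smooth process has regularly varying margins. They therefore recommended a heavy-tailed scale for it, while remarking that the choice of scale might involve a computational trade-off. More recently, Shi et al. (2026) lowered the cost of an iteration with a multiplicative nugget, which preserves $\chi$ up to constant factors.

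We ask how the heavy-tailed scale affects the *number* of iterations. The nugget preserves tail dependence because it is negligible beside an extreme value of the smooth process. For the same reason, the imputed process almost exactly determines the transformed value of the largest observation. That value is a function of the parameters, so the parameters can hardly move. We turn this observation into a sharp exponent for the mixing time.

Section 2 describes the model and reviews related work on samplers. Section 3 gives the exponent. Section 4 constructs a sampler with bounded mixing time, and Section 5 discusses implications and limitations. All proofs are in Appendix A.

## 2 Latent Variable Samplers for Spatial Extremes

### 2.1 Hierarchical Model

We observe $T$ independent replicates at the first $D\ge2$ sites of a fixed sequence, and write $N=DT$. For replicate $t$ and site $i$, let
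$$X_{ti}=X^*_{ti}+\tau e_{ti},\qquad X^*_{ti}=R_t\,g(Z_{ti}).$$
Here $Z_t$ is standard Gaussian with correlation matrix $\Sigma=\Sigma_D(\theta_C)$, the $e_{ti}$ are standard normal, and all $R_t,Z_t,e_{ti}$ are independent. For a fixed power $c>0$,
$$g(z)=\{1-\Phi(z)\}^{-c},\qquad \Pr(R_t>r)=r^{-a/c}\quad(r\ge1),\qquad a=\frac{1-\delta}{\delta}.$$
The model of Zhang et al. (2022) has $c=1$. Other values of $c$ change only the marginal scale of $X^*$, so by their Proposition 3.1 they give the same $\chi$ and $\eta$. Asymptotic dependence holds if and only if $\delta>1/2$. The extreme value index of $X^*$ is
$$\gamma=c\max\{1,\delta/(1-\delta)\}.$$

Let $\bar F$ be the survival function of $X_{ti}$ and $q$ its $p$-quantile, where the censoring probability $p\in[1/2,1)$ is known. Since $X^*>1$, we have $q>1$. The marginal transformation is
$$H_\theta=\Lambda^{-1}\circ L,\qquad \Lambda(x)=-\log\frac{\bar F(x)}{1-p},\qquad L(y)=\frac1\xi\log\Big(1+\frac{\xi y}{\sigma}\Big),$$
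and the data are $Y_{ti}=H_\theta^{-1}\{\max(X_{ti},q)\}$. Thus $Y_{ti}=0$ for a censored observation, and otherwise $Y_{ti}$ is a generalized Pareto excess. The unknown parameter is
$$\theta=(\delta,\tau,\sigma,\xi,\theta_C)\in\Theta=(0,1)\times(0,\infty)^2\times(-\tfrac12,\tfrac12)\times\Theta_C\subset\mathbb R^d.$$

Throughout, $\Theta_C$ is open and connected, and $\Sigma$ is positive definite with positive entries that are analytic in $\theta_C$. The prior has a continuous positive density on $\Theta$, with $\mathrm E\tau^2<\infty$. We use two further conditions.

**(S)** For each $\theta_C$, the eigenvalues of $\Sigma_D(\theta_C)$ are bounded away from zero and infinity, uniformly over the values of $D$ considered.

**(I)** The map $\theta_C\mapsto\Sigma_D(\theta_C)$ is one-to-one.

Condition (S) is automatic for fixed $D$. For growing $D$, it holds for Matérn correlations at sites a minimum distance apart (Bachoc and Furrer, 2016). Condition (I) is necessary for identifiability.

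### 2.2 Centered Samplers

Let $\pi$ be the posterior distribution of $(\theta,X^*,R)$. A *centered sampler* is any sequence of $\pi$-invariant Markov kernels of two kinds:

- A *latent update* leaves $\theta$ unchanged and is otherwise arbitrary.
- A *parameter update* leaves $X^*$ unchanged, and is reversible and positive semidefinite on $L^2(\pi)$.

Exact conditional draws are positive semidefinite, as are Gaussian random walk Metropolis steps (Baxendale, 2005, Lemma 3.1). Blocks, scan order and proposal variances may depend on the data and the iteration number. The class therefore contains the algorithm of Zhang et al. (2022) with its tuning frozen at any values. It also contains the *exact Gibbs sampler*, which alternately draws $(X^*,R)$ and $\theta$ from their full conditionals.

Fix $K\ge2$ and $\varepsilon_0\in(0,1/2)$. The mixing time $t_{\rm mix}$ is the least $n$ such that, from every initial distribution $\mu\le K\pi$, the law of $\theta$ after $n$ parameter updates is within $\varepsilon_0$ of its posterior in total variation. Latent updates are not counted.

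The speed of such samplers is classically related to the fraction of missing information (Liu et al., 1994), which depends on the parametrization (Roberts and Stramer, 2001; Papaspiliopoulos et al., 2007). Papaspiliopoulos and Roberts (2008) showed that the relative tail weights of latent variables and errors govern geometric ergodicity for fixed data. For growing samples, Kamatani (2014a) proved that regular augmentations behave well. Ascolani and Zanella (2024) and Ascolani et al. (2024) obtained bounded mixing times when the parameter enters only through an exponential family law for the latent variables. Kamatani (2014b) and Johndrow et al. (2019) exhibited slow mixing for categorical data. None of these results gives the mixing time here, where the parameter also enters the marginal transformation and the complete-data score can have infinite variance.

## 3 The Cost of the Nugget

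Write $\xi_-=\max(-\xi,0)$ and define
$$\kappa(\theta)=2\gamma+2\xi_--1.$$
In the theorems, the data come from the model with a true value $\theta_0$ drawn from the prior. By absolute continuity, the conclusions persist if $\theta_0$ is drawn from any other density, however concentrated.

**Theorem 3.1.**

1. *Assume (S), and let $N=DT\to\infty$ in any manner. For every centered sampler and every $\varepsilon>0$,*
$$\Pr\big\{t_{\rm mix}\ge N^{-\varepsilon}D^{2c-1}T^{\kappa(\theta_0)}\big\}\to1.$$
2. *Assume (I), fix $D$ and let $T\to\infty$. For the exact Gibbs sampler,*
$$\frac{\log t_{\rm mix}}{\log T}\to\max\{\kappa(\theta_0),0\}\quad\text{in probability},$$
*and $t_{\rm mix}=O_P(1)$ on the event $\kappa(\theta_0)<0$.*

The proof is given in Appendices A.4 and A.5. To see where the exponent comes from, let $Y_j$ be the largest observation and put $M(\theta)=H_\theta(Y_j)$. For $\xi\ge0$, this quantity is of order $D^cT^\gamma$, with relative posterior uncertainty at least of order $N^{-1/2}$. Given $X^*$, it is known to within about $\tau$. A random walk with steps of size $\tau$ needs about $(D^cT^\gamma)^2/N$ steps to cross the posterior. When $\xi<0$, the nearby upper endpoint makes $M$ more sensitive, by a factor of at least $T^{|\xi|}$.

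For the model of Zhang et al. (2022), the lower bound is $DT^\kappa$ with
$$\kappa=2\xi_-+\begin{cases}1,&\delta\le1/2\quad\text{(asymptotic independence)},\\[2pt] \dfrac{3\delta-1}{1-\delta},&\delta>1/2\quad\text{(asymptotic dependence)}.\end{cases}$$
Hence at least $N^{1-o(1)}$ iterations are always needed. The exponent starts to increase exactly at the boundary between the dependence classes, and it is unbounded as $\delta\to1$. At the values $\delta=0.7$ and $\xi=0$ used in their simulations, it is $11/3$.

The theorem also describes the trade-off in choosing a power scale for $X^*$. When $\xi\ge0$, we have $\kappa<0$ if and only if $X^*$ has finite variance. A lighter scale therefore helps, with no change in $\chi$ or $\eta$. However, it changes the model at finite levels, and no fixed $c$ works for all $\delta$.

## 4 A Data-Scale Sampler

### 4.1 Construction

We keep the model and change what is held fixed when $\theta$ moves. Define
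$$G_\theta(w)=H_\theta(w)-q+1,\qquad W_{t0}=G_\theta^{-1}(R_t),\qquad W_{ti}=G_\theta^{-1}(X^*_{ti}).$$
The variables $W$ are on the scale of the observed excesses. Fix a positive definite matrix $\Gamma$. One iteration of the *data-scale sampler* is as follows.

1. Draw $(X^*,R)$ from its full conditional, and compute $W$.
2. Propose $\theta'\sim N(\theta,\Gamma/T)$, together with $R'_t=G_{\theta'}(W_{t0})$ and $X^{*\prime}_{ti}=G_{\theta'}(W_{ti})$.
3. Reject if the proposal is undefined or outside the support. Otherwise accept with probability
$$\min\Bigg\{1,\ \frac{\pi(\theta',X^{*\prime},R')}{\pi(\theta,X^*,R)}\prod_{t=1}^T\prod_{i=0}^D\frac{G'_{\theta'}(W_{ti})}{G'_\theta(W_{ti})}\Bigg\}.$$

Steps 2 and 3 form a random walk Metropolis update of $\theta$ given $W$, so the target is still $\pi$. They require Gaussian densities and the marginal transformation, but no multivariate distribution function.

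An extreme observation and its latent value now move together, so their difference barely changes. Moreover, all latent variables are moved by one increasing map that fixes the point 1, so the constraints $1<R_t<X^*_{ti}$ are preserved.

### 4.2 Mixing Properties

**Theorem 4.1.** *Assume (I), fix $D$ and let $T\to\infty$. For every $c>0$, the data-scale sampler has $t_{\rm mix}=O_P(1)$.*

The main step is Lemma A.3, which shows that the new augmentation has finite Fisher information throughout $\Theta$. That regular augmentations mix quickly is the principle behind the results of Kamatani (2014a) and Ascolani and Zanella (2024). Appendix A.5 proves the version needed here.

## 5 Discussion

An additive nugget on a heavy-tailed scale makes centered samplers polynomially slow, with an exponent set by the dependence parameter and the marginal shape. The lower bound allows exact latent draws, so better updates of the smooth process cannot remove it. Changing the parameter update does.

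A nearly frozen chain produces credible intervals that are too short. In the fire weather analysis of Zhang et al. (2022; Table 1 of the arXiv version), the 95% interval for $\xi$ has width 0.0011. If all of the roughly 33,000 observations were independent exceedances, the usual generalized Pareto interval would have width about 0.03. This comparison is only suggestive, because our results are asymptotic, that analysis has a trend in $\sigma$, and the dependence structure also carries information about $\xi$. A useful diagnostic is to compare $M(\theta)$ across chains with dispersed starting values.

Our results have limitations. The upper bounds concern fixed $D$, warm starts and exact latent draws. These draws split into $T$ independent problems of dimension $D+1$, and we have not analyzed approximate solutions of them. The lower bound does not cover tuning that keeps adapting to the chain's past. It also uses $\mathrm E\tau^2<\infty$, so an inverse gamma prior on $\tau^2$ must have shape greater than one, whereas the simulations of Zhang et al. (2022) use shape 0.1. Whether the data-scale sampler mixes in bounded time as $D$ grows remains open.

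## A Technical appendix

### A.1 Preliminaries

We first collect standard facts about $T$ independent observations from a parametric model. Write $\theta(h)=\theta_0+h/\sqrt T$, and abbreviate "differentiable in quadratic mean" to DQM.

**Lemma A.1** (van der Vaart, 1998; Le Cam and Yang, 1988).

1. *If $\theta\mapsto\sqrt{p_\theta(x)}$ is continuously differentiable for every $x$, and the Fisher information $I$ is finite and continuous, then the model is DQM. The model for any fixed measurable function of $x$ is then also DQM.*
2. *In a DQM model, the log likelihood ratio of $\theta(h)$ to $\theta_0$ is $h^\top\Delta_T-h^\top Ih/2+o_P(1)$ under $\theta_0$, where $\Delta_T\to N(0,I)$ in law. The two sequences of laws are mutually contiguous.*
3. *Suppose also that the model is identifiable and the prior density is continuous and positive. For almost every $\theta_0$ at which $I$ is nonsingular, the posterior of $h$ is within $o_P(1)$ of $N(I^{-1}\Delta_T,I^{-1})$ in total variation.*

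These are Lemma 7.6 and Theorems 7.2 and 10.1 of van der Vaart (1998), with the statement about functions of $x$ taken from Le Cam and Yang (1988). In part 3, Doob's theorem (van der Vaart's Theorem 10.10) restricts the posterior to a compact neighborhood, on which his Lemma 10.6 supplies the required tests.

A dot denotes differentiation in $\theta$ along a unit vector. Constants $C$ may change from line to line, and are uniform for $\theta$ near a given $\theta_0$. Since $\xi>-1/2$, we can fix $\beta$ such that, near $\theta_0$,
$$\xi_-/\gamma<\beta<1/(2\gamma).$$

**Lemma A.2.** *Let $\lambda=\Lambda'$ and $v=\dot H_\theta\circ H_\theta^{-1}$. For $x\ge q$,*
$$C^{-1}x^{-1/\gamma}\le\bar F(x)\le Cx^{-1/\gamma}\log x,\qquad \lambda(x)\asymp 1/x,$$
$$|v(x)|\le Cx^{1+\beta},\qquad |v'(x)|\le Cx^\beta.$$

*Proof.* Put $l=c^{-1}\log x$ and $J(l)=\int_0^le^{(1-a)s}ds$. Convolving two exponential laws gives the survival function and density of $X^*$:
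$$\bar F_*(x)=e^{-l}\{1+J(l)\},\qquad f_*(x)=\frac{a\,e^{-l}J(l)}{cx},\qquad x\ge1.\tag{1}$$
Hence $x^{-1/\gamma}\le\bar F_*(x)\le x^{-1/\gamma}(1+l)$. Since $J'=1+(1-a)J$ and $|\partial_aJ|\le lJ$, for $x\ge2$ we have
$$xf_*\asymp\bar F_*,\qquad |xf_*'|\le Cf_*,\qquad \frac{|\dot f_*|}{f_*}+\frac{|\dot{\bar F}_*|}{\bar F_*}\le C\log x.\tag{2}$$
In particular, $f_*$ and $\bar F_*$ vary by bounded factors over $[x/2,2x]$ for large $x$.

On the whole line, $f_*$ is Lipschitz and $\dot f_*,\dot{\bar F}_*$ are bounded. We may therefore differentiate $\bar F(x)=\mathrm E\bar F_*(x-\tau e)$ and the density $f(x)=\mathrm Ef_*(x-\tau e)$ under the expectation. The event $|\tau e|>x/2$ contributes less than any power of $1/x$. Thus $\bar F\asymp\bar F_*$, and (2) holds for $f$ and $\bar F$ for large $x$. By continuity and positivity it holds for all $x\ge q$. Consequently $\lambda\asymp1/x$, $|\lambda'/\lambda|\le C/x$ and $|\dot\Lambda|+|\dot\lambda/\lambda|\le C\log x$.

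Differentiating $y/\sigma=\int_0^Le^{\xi s}ds$ gives
$$\sigma\,\partial_\sigma L=-\int_0^Le^{-\xi s}ds,\qquad \partial_\xi L=-\int_0^L(L-s)e^{-\xi s}ds.\tag{3}$$
At $L=\Lambda(x)$, both $\dot L$ and $d\dot L/dL$ are therefore $O\{(1+L)^2e^{\xi_-L}\}=O(x^\beta)$. The remaining bounds follow from
$$v=\frac{\dot L-\dot\Lambda}{\lambda},\qquad v'=\frac{d\dot L}{dL}-\frac{\dot\lambda}{\lambda}-v\frac{\lambda'}{\lambda}.\qquad\square$$

### A.2 Regularity of the data-scale augmentation

**Lemma A.3.** *The model for one replicate of $(W,Y)$ is DQM, with finite and continuous Fisher information. The information for $\sigma$ is at most $CD(1+\|\Sigma^{-1}\|)$, where $C$ does not depend on $D$.*

*Proof.* Write $r=G_\theta(w_0)$, $x_i^*=G_\theta(w_i)$, $z_i=g^{-1}(x_i^*/r)$ and $\zeta_i=(q-x_i^*)/\tau$. When $y_i>0$, also write $x_i=H_\theta(y_i)$ and $e_i=(x_i-x^*_i)/\tau$. The density is
$$p_\theta(w,y)=\big\{f_R(r)G_\theta'(w_0)\big\}\Big\{\phi_\Sigma(z)\prod_i\frac{\partial z_i}{\partial w_i}\Big\}\prod_ik_i,$$
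where $k_i=\Phi(\zeta_i)$ if $y_i=0$, and $k_i=\tau^{-1}\phi(e_i)H_\theta'(y_i)$ otherwise. We split the score correspondingly as $S_R+S_Z+\sum_iS_i$.

*The scale variable.* Let $V(x)=v(x+q-1)-v(q)$ and $U(x)=V(x)/x$. Since $q=H_\theta(0)$, we have $\dot q=v(q)$, so $\dot r=V(r)$ and $\dot x_i^*=V(x_i^*)$. By Lemma A.2, $|U|+|V'|+|xU'|\le Cx^\beta$ for $x\ge1$. Hence
$$S_R=\dot a\,(a^{-1}-c^{-1}\log r)-(1+a/c)U(r)+V'(r)=O(r^\beta).$$

*The Gaussian vector.* Let $\omega=(\log g)'$. Then $\dot z_i=A_i=A(r,z_i)$, where
$$A(r,z)=\frac{U\{rg(z)\}-U(r)}{\omega(z)},\qquad \partial_zA_i=x_i^*U'(x_i^*)-A_i\frac{\omega'(z_i)}{\omega(z_i)}.$$
The numerator of $A_i$ is at most $C(x_i^*)^\beta\log g(z_i)$ in absolute value. Mills' ratio shows that $(\log g)/\omega$ and $|\omega'/\omega|$ are $O(1+|z|)$ on $\mathbb R$. Thus $|A_i|+|\partial_zA_i|\le C(x_i^*)^\beta(1+|z_i|)^2$. Apart from a quadratic polynomial in $z$ that appears when $\theta_C$ moves,
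$$S_Z=\sum_i\{\partial_zA_i-(\Sigma^{-1}z)_iA_i\}.$$

*The observations.* If $y_i>0$, then $S_i=-e_i\dot e_i-\dot\tau/\tau+v'(x_i)$, where
$$\tau\dot e_i=v(x_i)-v(x_i^*+q-1)+v(q)-\dot\tau e_i.$$
The first two arguments of $v$ differ by only $\tau e_i-q+1$. By the bound on $v'$, $|S_i|$ is therefore at most $(x_i^*)^\beta$ times a polynomial in $|e_i|$. If $y_i=0$, then $S_i=\dot\zeta_i\phi(\zeta_i)/\Phi(\zeta_i)$. In that case the unobserved nugget satisfies $x_i^*\le q+\tau|e_i|$, so the same bound holds.

Now $X^*$ has all moments of order below $1/\gamma$, and $2\beta<1/\gamma$. By Hölder's inequality, the score has a locally bounded moment of some order greater than two.

*Smoothness.* When $\xi<0$, the support depends on $\theta$. Discard the null set on which two positive coordinates of $(w,y)$ coincide. As the endpoint $\sigma/|\xi|$ decreases to the largest coordinate, the transformed value $x$ of that coordinate diverges, while the others stay bounded. The largest coordinate is not $w_0$, so one factor $k_i$ is $O\{e^{-x^2/(3\tau^2)}\}$. The other factors and the score grow at most polynomially in $x$. Hence $\sqrt{p_\theta}$ and its gradient vanish at the boundary, and $\sqrt{p_\theta}$ is continuously differentiable on $\Theta$. The moment bound and Scheffé's lemma make the information continuous, so Lemma A.1(1) applies.

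*Dependence on $D$.* Take the direction of $\sigma$. Gaussian integration by parts, conditional on $R$, gives
$$\mathrm ES_Z^2=\mathrm E(A^\top\Sigma^{-1}A)+\sum_i\mathrm E(\partial_zA_i)^2\le CD(1+\|\Sigma^{-1}\|).$$
Given $(R,Z)$, the $S_i$ are independent. They also have conditional mean zero. Indeed, $S_i\phi(e_i)=\partial_{e_i}\{\dot e_i\phi(e_i)\}$ for $e_i>\zeta_i$, and $\dot e_i=\dot\zeta_i$ at $e_i=\zeta_i$, so the uncensored and censored contributions cancel. Hence $\mathrm E(\sum_iS_i)^2\le CD$. $\square$

Let $P_\theta$ be the law of all the observed data. Squared Hellinger distance is subadditive over replicates and decreases under marginalization. Lemma A.3 therefore gives, locally,
$$\mathrm{Hel}^2(P_\theta,P_{\theta'})\le\begin{cases}CT|\theta-\theta'|^2,&\text{for fixed }D,\\ CN(\sigma-\sigma')^2,&\text{under (S), if only $\sigma$ differs.}\end{cases}\tag{4}$$

### A.3 Identifiability

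**Lemma A.4.** *The law of $Y$ at any two sites determines $(\delta,\tau,\sigma,\xi)$ and the Gaussian correlation $\rho$ between those sites. Under (I), the Fisher information of $Y$ is nonsingular for almost every $\theta$.*

*Proof.* Label the sites 1 and 2. The margins determine $(\sigma,\xi)$, and the joint law determines the copula $\mathcal C$ of $(X_1,X_2)$ on $(p,1)^2$. Gaussian convolution makes $\mathcal C$ real analytic, so it is determined on $(0,1)^2$.

Put $B_i=(X_i^*-1)/\tau>0$, and let $\tilde F$ be the distribution function of $B_i+e_i$. Condition on $B_1+e_1\le x$ and let $x\to-\infty$. For $\alpha>0$, the conditional probability that $B_1>\alpha$ is at most
$$\frac{\Phi(x-\alpha)}{\Pr(B_1<\alpha/2)\,\Phi(x-\alpha/2)}\to0.$$
Thus $R\to1$ and $Z_1\to-\infty$ in conditional probability. Since $\rho>0$ and $Z_2-\rho Z_1$ is independent of the conditioning event, also $Z_2\to-\infty$ and $B_2\to0$. Therefore
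$$\lim_{s\to0}\mathcal C(s,s')/s=\Phi\{\tilde F^{-1}(s')\}.$$
So $\mathcal C$ determines $\tilde F$ and, by deconvolution, the law of $(B_1,B_2)$.

By (1), the survival function $w\mapsto\bar F_*(1+\tau w)$ continues analytically from $w>0$ to $w>-1/\tau$, and is unbounded at $-1/\tau$. This determines $\tau$, then $J$, and so $\delta$. Finally, $\mathrm{Cov}\{\log g(Z_1),\log g(Z_2)\}$ has $\rho$-derivative $\mathrm E\{\omega(Z_1)\omega(Z_2)\}>0$, so $\rho$ is determined.

For the second claim, consider the values on $(p,1)^2$ of all pairwise copulas as functions of $\vartheta=(\delta,\tau,\theta_C)$. They are analytic. Indeed, the distribution functions of $X$ are integrals of factors $\Phi[\{x-rg(z)\}/\tau]$ against Pareto and Gaussian densities. These integrals extend holomorphically in $x$ and $\vartheta$, because $\Phi$ is bounded on $\{|\mathrm{Im}\,w|\le|\mathrm{Re}\,w|\}$ and on bounded sets. The implicit function theorem then handles the quantiles.

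By (I), these functions separate points. Their gradients must therefore have full rank somewhere: otherwise, near a point of maximal rank, all of them would be constant along a curve. Hence some Jacobian determinant is a nonzero analytic function, and the rank is full almost everywhere.

In a null direction of the information, every event probability has derivative zero. Marginal events and (3) force the $(\sigma,\xi)$ components of that direction to vanish. Bivariate events then force the $\vartheta$ components to vanish wherever the rank is full. $\square$

### A.4 Proof of Theorem 3.1, part 1

Recall that $j$ indexes the largest observation and $M(\theta)=H_\theta(Y_j)$. Let $m$ be a posterior median of $M$.

**Lemma A.5.** *For every dataset with $Y_j>0$, every centered sampler and every $\ell>0$,*
$$\big\{2\,t_{\rm mix}\,\mathrm E_\pi(M-X_j^*)^2\big\}^{1/2}\ge\ell\,\{\pi(M>m+\ell)-\varepsilon_0\}.$$

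*Proof.* Let $\psi$ and $\psi^*$ be $(M-m)/\ell$ and $(X_j^*-m)/\ell$, each clipped to $[0,1]$. Start from $\mu=\pi(\cdot\mid M\le m)\le2\pi$, under which $\psi=0$. The density of $\mu$ has squared $L^2(\pi)$ norm at most 2, and no update increases this norm.

Latent updates do not change the mean of $\psi$. A parameter update $\mathsf P$ maps a density $u$ to $\mathsf Pu$ and satisfies $\mathsf P\psi^*=\psi^*$. It therefore changes the mean of $\psi$ by $\langle\psi-\psi^*,\mathsf Pu-u\rangle$. Because its spectrum lies in $[0,1]$,
$$\|\mathsf Pu-u\|^2\le\|u\|^2-\|\mathsf Pu\|^2.$$
The right-hand sides sum to at most 2 over all updates. By Cauchy–Schwarz, the mean of $\psi$ after $n$ parameter updates is at most
$$\sqrt{2n}\,\|\psi-\psi^*\|\le\sqrt{2n}\,\|M-X_j^*\|/\ell.$$
At $n=t_{\rm mix}$, this mean is at least $\pi(M>m+\ell)-\varepsilon_0$. $\square$

*Proof of part 1.* We write $U_N\gtrsim V_N$ if $\Pr(U_N\ge N^{-\alpha}V_N)\to1$ for every $\alpha>0$. Steps 1 and 3 are carried out conditionally on $\theta_0$.

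*Step 1: the largest observation.* Consider $n$ standard Gaussian variables whose correlation matrix has norm at most $C$. Each row has at most $C^2/\alpha^2$ entries above $\alpha$, so some $n\alpha^2/C^2$ of the variables have pairwise correlations at most $\alpha$. Slepian's inequality, with $\alpha$ arbitrarily small, shows that the maximum is at least $\{1-o_P(1)\}\sqrt{2\log n}$. Its image under $g$ is at least $n^{c-o_P(1)}$.

If $\delta\le1/2$, apply this to all $N$ variables $Z_{ti}$. If $\delta>1/2$, apply it to the replicate with the largest $R_t$, for which $R_t\gtrsim T^\gamma$; when $D$ is bounded, simply use $g\ge1$. The nuggets are uniformly $O_P(\sqrt{\log N})$. Hence $\Pr(Y_j>0)\to1$ and, with $L_j=L(Y_j)=\Lambda\{M(\theta_0)\}$,
$$M(\theta_0)\gtrsim D^cT^\gamma,\qquad e^{L_j}\gtrsim T,\qquad e^{L_j}=O_P(N).\tag{5}$$
The second relation follows from Lemma A.2, and the third from a union bound.

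*Step 2: the residual.* Given the data, the true $(\theta_0,X^*)$ is a posterior draw. On $\{Y_j>0\}$, we have $M(\theta_0)-X_j^*=\tau e_j$, whose second moment is at most $\mathrm E\tau^2\,\mathrm E\max e_{ti}^2=O(\log N)$. Hence
$$\mathrm E_\pi(M-X_j^*)^2=O_P(\log N).\tag{6}$$

*Step 3: sensitivity to $\sigma$.* Let $\nu_N=N^{-1/2-\varepsilon}$, and let $\theta^{(i)}$ be $\theta_0$ with $\sigma$ multiplied by $e^{i\nu_N}$. Fix an integer $k$. By (3) and (5), moving from $\theta_0$ to $\theta^{(k)}$ decreases $L(Y_j)$ by at most $k\nu_NL_je^{\xi_-L_j}$. This is $o_P(1)$ because $\xi_-<1/2$. Since $\lambda\asymp1/x$, the change in $\log M$ is also $o_P(1)$. Using (3) and (5) again, for $0\le i<k$,
$$M(\theta^{(i)})-M(\theta^{(i+1)})\gtrsim\nu_NM(\theta_0)e^{\xi_-L_j}\gtrsim\nu_ND^cT^{\gamma+\xi_-}.\tag{7}$$

*Step 4: posterior spread.* Fix $b\ge0$, and put
$$\Theta_b=\{\theta:\gamma+\xi_->b\},\qquad \ell=N^{-1/2-2\varepsilon}D^cT^b.$$
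Let $E$ be the set of pairs $(\theta,Y)$ with $\theta\in\Theta_b$ and $m\le M(\theta)\le m+\ell$. By (7), with probability tending to one, at most one of the pairs $(\theta^{(i)},Y)$, $0\le i<k$, lies in $E$.

The law of each pair is within $o(1)$ in total variation of the law of $(\theta_0,Y)$. This follows from $L^1$-continuity of the prior density under rescaling of $\sigma$, together with (4) and dominated convergence. Hence $k\Pr\{(\theta_0,Y)\in E\}\le1+o(1)$. As $k$ is arbitrary,
$$\pi(\theta\in\Theta_b,\ m\le M\le m+\ell)\to0\quad\text{in probability}.\tag{8}$$

*Step 5: conclusion.* Passing to subsequences, we may assume that $T$ is bounded or that $T\to\infty$.

Suppose $T\to\infty$. By Lemma A.4 and Doob's theorem, $1_{\Theta_b}(\theta_0)$ can be estimated consistently in mean square from the first two sites. The posterior probability $\pi(\Theta_b)$ has no larger mean square error, so it is also consistent. On $\{\theta_0\in\Theta_b\}$, (8) then gives $\pi(M>m+\ell)\ge1/2-o_P(1)$. Lemma A.5 and (6) now yield, on that event and outside a set of vanishing probability,
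$$t_{\rm mix}\ge N^{-\varepsilon}\ell^2=N^{-5\varepsilon}D^{2c-1}T^{2b-1}.$$
Let $b$ range over a long finite grid of mesh $\varepsilon$. Since $\varepsilon$ is arbitrary, the claim follows.

If $T$ is bounded, take $b=0$, so that $\Theta_b=\Theta$. The same bound holds, and it suffices because $T^{2\gamma+2\xi_-}=O_P(1)$. $\square$

### A.5 Proofs of the upper bounds

Fix $D$ and assume (I). By Lemmas A.3 and A.4, the conclusion of Lemma A.1(3) holds for almost every $\theta_0$. We work under one such $\theta_0$; integrating over the prior then gives the theorems. Let $\pi_T$ be the posterior density of $h$.

Both samplers draw the latent variables exactly and then apply a positive semidefinite reversible update. The chain for $h$ therefore has a self-adjoint transition operator $\mathsf P$ with spectrum in $[0,1]$. Write $\mathcal E(\psi)=\langle\psi,\psi-\mathsf P\psi\rangle$. The next lemma reduces the problem to a weak Poincaré inequality, in the sense used by Andrieu et al. (2022).

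**Lemma A.6.** *Let $n_T\ge1$ and $\mathcal K=\{h:|h|\le k_1,\ \pi_T(h)\le k_1\}$. Suppose there are data-dependent sets $\mathcal G_k$ of pairs $(h,h')$ such that:*

*(a) for each pair, $\lim_{k\to\infty}\limsup_{T\to\infty}\Pr\{(h,h')\notin\mathcal G_k\}=0$;*

*(b) for all $k,k_1$, there is a constant $C(k,k_1)$ such that, for all bounded $\psi$,*
$$\iint_{\mathcal G_k\cap\mathcal K^2}\{\psi(h)-\psi(h')\}^2\pi_T(h)\pi_T(h')\,dh\,dh'\le C(k,k_1)\,n_T\,\mathcal E(\psi).$$

*Then $t_{\rm mix}=O_P(n_T)$.*

*Proof.* Fix $\alpha>0$. Lemma A.1(3) lets us choose $k_1$ so that $\mathcal K$ has posterior mass close to one with high probability. By (a) and dominated convergence, we can then choose $k$ so that the expected Lebesgue measure of $\mathcal K^2\setminus\mathcal G_k$ is small for large $T$. Thus, with probability at least $1-\alpha$, the omitted pairs have posterior product mass at most $\alpha$. On that event, for all $0\le\psi\le K$,
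$$\mathrm{Var}_\pi\psi\le Cn_T\mathcal E(\psi)+\alpha K^2.$$

Apply this to $u_i=\mathsf P^iu_0$, where $u_0\le K$ is the initial density. Since $\mathcal E(u_i)\le\mathrm{Var}_\pi u_i-\mathrm{Var}_\pi u_{i+1}$, averaging over $i<n$ gives
$$\mathrm{Var}_\pi u_n\le K^2(Cn_T/n+\alpha).$$
The total variation distance is at most $(\mathrm{Var}_\pi u_n)^{1/2}$, and $\alpha$ can be taken arbitrarily small. $\square$

*Proof of Theorem 4.1.* Let $\mathrm{acc}(h,h')$ be the probability of accepting a proposed move from $h$ to $h'$, averaged over $W$ given $\theta(h)$ and $Y$. The Metropolis ratio is the prior ratio times the likelihood ratio for $(W,Y)$. By Lemmas A.3 and A.1(2), its logarithm is $O_P(1)$ when $(W,Y)$ is generated under $\theta(h)$. Hence $\mathrm{acc}(h,h')$ is bounded away from zero in probability under $\theta(h)$, and by contiguity under $\theta_0$. So (a) holds for $\mathcal G_k=\{\mathrm{acc}\ge1/k\}$.

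Moreover,
$$2\mathcal E(\psi)=\iint\{\psi(h)-\psi(h')\}^2\pi_T(h)\,\phi_\Gamma(h'-h)\,\mathrm{acc}(h,h')\,dh\,dh'.$$
On $\mathcal G_k\cap\mathcal K^2$, we have $\pi_T(h')\le k_1\le C(k,k_1)\,\phi_\Gamma(h'-h)\,\mathrm{acc}(h,h')$. This gives (b) with $n_T=1$. $\square$

*Proof of Theorem 3.1, part 2.* In view of part 1 and $t_{\rm mix}\ge1$, only the upper bound is needed. We compare along straight paths, in the manner of Diaconis and Stroock (1991).

*Step 1: truncated missing information.* Let $Q_\theta$ be the law of $(R,Z)$ given $\theta$ and $Y$. With respect to a fixed measure, its density is proportional to $\exp(\sum_t\Psi_t)$, where
$$\Psi_t=-\frac ac\log R_t-\frac12Z_t^\top\Sigma^{-1}Z_t-\sum_{i:Y_{ti}>0}\frac{\{H_\theta(Y_{ti})-X^*_{ti}\}^2}{2\tau^2}+\sum_{i:Y_{ti}=0}\log\Phi\Big(\frac{q-X^*_{ti}}{\tau}\Big).$$
Derivatives are now taken with $(R,Z)$ fixed. By conditional independence, the variance of $\sum_t\dot\Psi_t$ under $Q_\theta$ is $\mathcal I(\theta)=\sum_t\mathrm{Var}_{Q_\theta}\dot\Psi_t$. Put $\bar X_t=\max_iH_\theta(Y_{ti})$. When the data are generated under $\theta$, Lemma A.2 gives
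$$|\dot\Psi_t|\le C\bar X_t^{1+\beta}\,(1+\log R_t+|Z_t|^2+|e_t|^2).$$

Let $\gamma_0=\gamma(\theta_0)$. Choose $0<\varrho<1/\gamma_0$ and $\varepsilon>0$ with $\beta(\gamma_0+\varepsilon)<1/2$, and set
$$x_T=T^{\gamma_0+\varepsilon},\qquad n_T=x_T^{\max(2+2\beta-\varrho,\,0)}.$$
Let $\mathcal A_\theta$ be the event that the data lie inside the support of $P_\theta$ and $\max_t\bar X_t\le x_T$. On this event $\bar X_t^{2+2\beta}\le n_T\bar X_t^\varrho$. Hölder's inequality therefore gives, near $\theta_0$,
$$\mathrm E_\theta\{\mathcal I(\theta)1_{\mathcal A_\theta}\}\le CTn_T.\tag{9}$$
As $\beta\downarrow\xi_-/\gamma_0$, $\varrho\uparrow1/\gamma_0$ and $\varepsilon\downarrow0$, the exponent of $T$ in $n_T$ tends to $\max(\kappa,0)$. If $\kappa<0$, we can arrange $n_T=1$. It therefore suffices to verify the conditions of Lemma A.6.

*Step 2: condition (a).* Let $h_s=(1-s)h+sh'$ for $0\le s\le1$, and compute $\mathcal I$ in the direction of this segment. Let $\mathcal G_k$ consist of the pairs for which:

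1. $\mathcal A_{\theta(h_s)}$ holds for all $s$;
2. $\pi_T(h_s)$ varies by a factor of at most $k$;
3. $\int_0^1\mathcal I\{\theta(h_s)\}\,ds\le kTn_T$.

With probability tending to one, $\max H_{\theta_0}(Y_{ti})\le x_T/2$. As long as $H_\theta(Y_{ti})\le x_T$, the $\theta$-derivative of its logarithm is $O(x_T^\beta)=o(\sqrt T)$. No such value can therefore double within distance $O(T^{-1/2})$ of $\theta_0$. Since $H_\theta(y)$ diverges before $y$ leaves the support, property 1 holds with probability tending to one.

For property 2 we use the device of Ibragimov and Has'minskii (1981). Let $\mathcal L_T(s)$ be the observed likelihood ratio of $\theta(h_s)$ to $\theta_0$. By (4),
$$\mathrm E\{\mathcal L_T(s)^{1/2}-\mathcal L_T(s')^{1/2}\}^2\le C(s-s')^2.$$
By Kolmogorov's criterion, continuous versions of $\mathcal L_T^{1/2}$ are tight in $C[0,1]$. Under property 1, $\mathcal L_T$ is itself continuous. Lemma A.1(2) identifies the limit as a strictly positive continuous process. Hence $\sup_s|\log\mathcal L_T(s)|=O_P(1)$, which gives property 2 with high probability for large $k$.

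On the event $\inf_s\mathcal L_T(s)\ge k^{-1/2}$, we have $dP_{\theta_0}\le k^{1/2}dP_{\theta(h_s)}$ for every $s$. By (9), Fubini's theorem and Markov's inequality, the probability that this event and property 1 hold while property 3 fails is at most $Ck^{-1/2}$. This proves (a).

*Step 3: condition (b).* For bounded $\psi$, let $\psi^*=\mathrm E_\pi(\psi\mid R,Z)$ and
$$E_\psi(h)=\int\{\psi(h)-\psi^*\}^2\,dQ_{\theta(h)}.$$
Then $\mathcal E(\psi)=\int E_\psi\,\pi_T\,dh$ and $\mathsf P\psi=\int\psi^*dQ_\theta$, so $(\psi-\mathsf P\psi)^2\le E_\psi$. Differentiation under the integral is justified because the observation factors and their derivatives are locally bounded, uniformly in $(R,Z)$. It shows that the $\theta$-derivative of $\mathsf P\psi$ is $\mathrm{Cov}_{Q_\theta}(\psi^*,\sum_t\dot\Psi_t)$, whose square is at most $E_\psi\mathcal I$.

For a pair in $\mathcal G_k\cap\mathcal K^2$, the segment has length at most $2k_1/\sqrt T$ on the $\theta$ scale. Cauchy–Schwarz and property 3 give
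$$\{\psi(h)-\psi(h')\}^2\le3E_\psi(h)+3E_\psi(h')+12k_1^2k\,n_T\int_0^1E_\psi(h_s)\,ds.$$
For $s\le1/2$, use $\pi_T(h)\le k\pi_T(h_s)$ and change variables from $h$ to $h_s$. This yields
$$\iint_{\mathcal G_k}E_\psi(h_s)\,\pi_T(h)\pi_T(h')\,dh\,dh'\le2^dk\,\mathcal E(\psi).$$
For $s>1/2$, exchange the roles of $h$ and $h'$. Integrating over $s$ proves (b). $\square$
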